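\documentclass[english]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\Jacobi}{\mathsf{Jacobi}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\diff}{\,\mathrm{d}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the $d/T$ Convergence Rate for \\ the Probability Flow ODEs of Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
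\maketitle

\begin{abstract}
Li, Wei, Chi and Chen showed that $T$ steps of the probability flow ODE sampler in $\R^d$ reach total-variation error $\widetilde{O}(d/T+\sqrt{d}\,\varepsilon_{\score}+d\,\varepsilon_{\Jacobi})$, where $\varepsilon_{\score}$ and $\varepsilon_{\Jacobi}$ are the average errors of the score estimates and of their Jacobians. We give a short, self-contained proof of this theorem. Each step of the sampler is examined conditionally on the clean data point. The relevant density ratio is then an explicit ratio of Gaussians, and the leading errors telescope. The proof needs no tail bounds, no tracking of trajectories and no stochastic localization. It also covers update maps that are not injective, which the assumptions permit. The resulting bound has fewer logarithmic factors than the original one and does not require $T\gtrsim d^2\log^5T$.
\end{abstract}

\setcounter{tocdepth}{2}
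\tableofcontents

\section{Introduction}

A diffusion model \citep{sohl2015deep,ho2020denoising} consists of two processes in $\R^d$:
\begin{itemize}
\item[1)] a forward process $X_0\to X_1\to\cdots\to X_T$, which adds Gaussian noise to a data point until almost nothing else remains;
\item[2)] a reverse process $Y_T\to Y_{T-1}\to\cdots\to Y_1$, which starts from noise and uses estimated score functions to keep the law of $Y_t$ close to that of $X_t$.
\end{itemize}
The probability flow ODE sampler \citep{song2020score}, a close relative of DDIM \citep{song2020denoising}, is a reverse process whose updates are deterministic. \citet{li2024sharp} gave the first guarantee for this sampler with nearly linear dependence on $d$, assuming no smoothness of the data distribution. Their proof follows the ratio of the densities of $X_t$ and $Y_t$ along each trajectory of the sampler. It takes eight lemmas, which supply posterior tail bounds, two expansions of the density ratio, a comparison of posterior covariances across noise levels, and a four-way classification of trajectories by a stopping time.

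\paragraph{This paper.}
We prove their theorem in a few pages, for the same sampler and learning rates and under the same assumptions on the score estimates. By data processing, it is enough to study one step started from the true law of $X_t$. Three observations then do the work.
\begin{itemize}
\item {\em Conditioning on the data point.} Given $X_0$, both $X_t$ and $X_{t-1}$ are Gaussian. The logarithm of the one-step density ratio $\rho$ is therefore a quadratic expression plus a log-determinant. We bound the error by $1-\rho\le-\log\rho$. This inequality holds everywhere, so there is no Taylor remainder to control.
\item {\em Keeping the log-determinant.} Comparison with a linear estimator shows that the expected log-determinant dominates a multiple of the minimum mean square error (MMSE) at the next noise level. The quadratic expression averages to nearly the same multiple of the MMSE at the current level. The differences telescope.
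\item {\em Injectivity on a large set.} A small average Jacobian error does not make the update map injective. The one-dimensional maximal inequality shows that, given $X_0$, the map is injective outside a set of small probability, and this is enough to change variables.
\end{itemize}
Apart from standard inequalities, we use only the three textbook facts stated in Section~\ref{sec:facts}. Sections~\ref{sec:results} and~\ref{sec:related} say which ideas come from earlier work.

\paragraph{Notation.}
We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $J_f$ for the Jacobian of $f$, and $\gamma_a$ for the density of $\N(0,aI_d)$. The total-variation distance is $\TV(P,Q)=\sup_A\{P(A)-Q(A)\}$, and $\TV(X,Y)$ is the distance between the laws of $X$ and $Y$. We set $\mmse(U\mid V)\coloneqq\E\|U-\E[U\mid V]\|_2^2$. The symbol $\lesssim$ hides constants, and $\widetilde{O}(\cdot)$ also hides logarithmic factors.

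\section{Preliminaries}

\paragraph{The forward process.}
Fix learning rates $\beta_t\in(0,1)$, and put $\alpha_t\coloneqq1-\beta_t$ and $\oa_t\coloneqq\prod_{k\le t}\alpha_k$. Starting from a data point $X_0\sim p_{\mathsf{data}}$, let
\begin{equation}
X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t,\qquad 1\le t\le T,
\end{equation}
where the $W_t\sim\N(0,I_d)$ are independent of each other and of $X_0$. Then $X_t=\sqrt{\oa_t}X_0+\sqrt{1-\oa_t}\,\overline{W}_t$, with $\overline{W}_t\sim\N(0,I_d)$ independent of $X_0$. We use $q_t$ for both the law and the density of $X_t$. Its score function is $s_t^\star\coloneqq\nabla\log q_t$.

\paragraph{The probability flow ODE.}
Given estimates $s_t$ of $s_t^\star$, the sampler is
\begin{equation}\label{eq:sampler}
Y_T\sim\N(0,I_d),\qquad Y_{t-1}=\Phi_t(Y_t)\quad(t=T,\dots,2),\qquad
\Phi_t(x)\coloneqq\frac{1}{\sqrt{\alpha_t}}\Big(x+\frac{\beta_t}{2}s_t(x)\Big).
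\end{equation}
The law of $Y_t$ is denoted by $p_t$. It need not have a density.

\section{Convergence theory for the probability flow ODE sampler}

\subsection{Assumptions and learning rates}

\paragraph{Score estimates.}
Define the errors at step $t$ by
\[
\varepsilon_{\score,t}\coloneqq\big(\E\|s_t(X_t)-s_t^\star(X_t)\|_2^2\big)^{1/2},
\qquad
\varepsilon_{\Jacobi,t}\coloneqq\E\|J_{s_t}(X_t)-J_{s_t^\star}(X_t)\|.
\]
The next two assumptions are those of \citet{li2024sharp}.

\begin{assumption}\label{as:score}
The score errors obey $\frac1T\sum_{t=1}^T\varepsilon_{\score,t}^2\le\varepsilon_{\score}^2$.
\end{assumption}

\begin{assumption}\label{as:jacobi}
Every $s_t$ is continuously differentiable, and $\frac1T\sum_{t=1}^T\varepsilon_{\Jacobi,t}\le\varepsilon_{\Jacobi}$.
\end{assumption}

\paragraph{Target data distributions.}
We ask only that, for some constant $c_R>0$,
\begin{equation}\label{eq:moment}
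\E\|X_0\|_2\le T^{c_R}.
\end{equation}
This is weaker than the condition in \citet{li2024sharp}, where $X_0$ has a density and $\|X_0\|_2\le T^{c_R}$ almost surely.

\paragraph{Learning rate schedule.}
We keep their schedule:
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad
\beta_t=\eta\min\{\beta_1(1+\eta)^t,1\}\quad(t\ge2),\qquad\text{where }\eta\coloneqq\frac{c_1\log T}{T}.
\end{equation}
They take $c_0$ and $c_1$ large enough, with $c_1$ so large relative to $c_0$ and $c_R$ that $\oa_TT^{2c_R}$ is polynomially small. For us it suffices that
\begin{equation}\label{eq:constants}
c_0\ge1\qquad\text{and}\qquad c_1\ge c_0+2c_R+2.
\end{equation}
Throughout, $T\ge2$ and $\eta<1$, so that every $\beta_t$ lies in $(0,1)$.

\subsection{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:score} and~\ref{as:jacobi} and conditions \eqref{eq:moment}--\eqref{eq:constants}, the sampler \eqref{eq:sampler} obeys
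\begin{equation}\label{eq:main}
\TV(q_1,p_1)\le50c_1^2\Big(\frac{d\log^2T}{T}+\sqrt d\,(\log T)\,\varepsilon_{\score}+d\,(\log T)\,\varepsilon_{\Jacobi}\Big).
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{li2024sharp}, which asserts that
\[
\TV(q_1,p_1)\lesssim\frac{d\log^4T}{T}+\sqrt{d\log^4T}\,\varepsilon_{\score}+d(\log^2T)\,\varepsilon_{\Jacobi}
\]
whenever $T\ge C_2d^2\log^5T$ for a large constant $C_2$.

\paragraph{Iteration complexity.}
With exact scores, $\widetilde{O}(d/\varepsilon)$ steps give $\TV(q_1,p_1)\le\varepsilon$. This holds for every $\varepsilon\in(0,1)$, with no additive $d^2$ term.

\paragraph{Non-injective updates.}
The assumptions allow $\Phi_t$ to fold, however small the errors are.
\begin{itemize}
\item {\bf Example.} Let $d=1$, and let $\psi$ be smooth and compactly supported with $\psi'(0)=1$. Take $s_t(x)=s_t^\star(x)-L\kappa\psi(x/\kappa)$, where $L$ is fixed and so large that $\Phi_t'(0)<0$. Both errors tend to $0$ as $\kappa\to0$. But $\Phi_t'>0$ outside the support of the perturbation (see \eqref{eq:jacobian} below), so $\Phi_t$ is not injective for any $\kappa>0$.
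\end{itemize}
The proof of Lemma~4 in \citet{li2024sharp} uses the density transformation formula for injective maps. Lemma~\ref{lem:lusin} below provides a substitute under the stated assumptions. If the $\Phi_t$ are known to be injective, as they are for exact scores, then Markov's inequality can replace that lemma and Appendix~\ref{app:lusin} can be skipped.

\paragraph{Comparisons to previous works.}
\begin{itemize}
\item \citet{tang2025adaptivity} shortened the trajectory argument by bounding the density ratio from one side only, as we also do. They treat the DDIM coefficient in place of $\beta_t/2$, and they assume second-moment bounds on the Jacobian error and on $(s_t-s_t^\star)^\top s_t^\star$. Their proof retains typical sets and a stopping rule along trajectories.
\item \citet{liang2025low} analyzed DDIM through the one-step reduction that is our Step~1, followed by a change of variables on a good set. They need an additional assumption on second derivatives of the score error. \citet{zhou2026flow} follow a similar outline for flow matching.
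\item \citet{cai2025minimax} refined the analysis of \eqref{eq:sampler}, with a different schedule, as part of a minimax theory that includes score estimation.
\end{itemize}
In their own settings, \citet{tang2025adaptivity} and \citet{liang2025low} already removed the requirement $T\gtrsim d^2$. They also replace $d$ by an intrinsic dimension, which we do not attempt.

\section{Other related works}\label{sec:related}

\paragraph{Convergence theory for diffusion models.}
\citet{benton2023linear} obtained linear dependence on $d$ for a stochastic sampler by charging the squared posterior covariance to the decrease of the MMSE. They used a differential identity from stochastic localization \citep{eldan2020taming}, which \citet{el2022information} interpret in terms of estimation theory. \citet{li2024sharp} use the same identity, and their Lemma~5 applies Jensen's inequality to the quadratic expression that appears in our Step~3. \citet{aghapour2026why} use the decrease of the MMSE over a single step in a total-variation analysis of a stochastic sampler. Our Lemma~\ref{lem:mmse} is a log-determinant form of this idea, proved by the classical comparison with a linear estimator. A first-moment condition like \eqref{eq:moment} appears in the $d/T$ theory of \citet{li2024d} for stochastic samplers.

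\paragraph{Lipschitz approximation of Sobolev functions.}
A function with an integrable gradient is Lipschitz outside a small set \citep{liu1977luzin}. Dimension-free Gaussian versions were proved by \citet{ambrosio2018lusin} for gradients in $L^p$ with $p>1$, and by \citet{shaposhnikov2019note} for gradients in $L\log L$. Assumption~\ref{as:jacobi} gives only an $L^1$ bound, so we prove the version we need directly. As in those papers, two points are compared through Gaussian perturbations at the scale of their distance. We combine this with the Gaussian rotation of Maurey and Pisier \citep{pisier1986probabilistic} and the transference of a maximal inequality to a flow \citep{calderon1968ergodic}.

\section{Analysis}

Since $\TV\le1$ and $c_0\le c_1$, the bound \eqref{eq:main} is trivial unless
\begin{equation}\label{eq:wlog}
\frac{d\log^2T}{T}\le\frac{1}{16c_0c_1},\qquad\text{that is,}\qquad c_0\,d\,\eta\log T\le\frac1{16}.
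\end{equation}
We assume \eqref{eq:wlog} from now on. It excludes $T=2$, so $\log T\ge1$.

\subsection{Preliminary facts}\label{sec:facts}

\paragraph{Three textbook facts.}
\begin{itemize}
\item[(F1)] For $a,b\in\R^d$ and $\sigma>0$, one has $\TV\big(\N(a,\sigma^2I_d),\N(b,\sigma^2I_d)\big)\le\|a-b\|_2/(\sqrt{2\pi}\,\sigma)$.
\item[(F2)] If $f:\R^d\to\R^d$ is continuously differentiable and is injective on a Borel set $B$, then $\int_Bg(f(x))\,|\det J_f(x)|\diff x\le\int_{\R^d}g(y)\diff y$ for every Borel $g\ge0$ \citep[Section~3.3]{evans2015measure}.
\item[(F3)] Let $f\ge0$ be integrable on $\R$ and let $\lambda>0$. The set of $\tau$ such that $\int_\tau^{\tau+\theta}f>\lambda\theta$ for some $\theta>0$ has Lebesgue measure at most $\lambda^{-1}\int_\R f$. This is the one-sided Hardy--Littlewood maximal inequality \citep{riesz1932}.
\end{itemize}

\paragraph{Properties about the learning rates.}
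The schedule and condition \eqref{eq:moment} enter only through the following lemma, proved in Appendix~\ref{app:schedule}.

\begin{lemma}\label{lem:schedule}
Let $h_t\coloneqq\beta_t/(1-\oa_t)$. Then $h_t\le4\eta\le\frac1{2d}$ for $2\le t\le T$, and $\TV(q_T,p_T)\le2\sqrt d/T$.
\end{lemma}

\paragraph{A single step in normalized coordinates.}
Fix $2\le t\le T$, and abbreviate $h=h_t$, $\delta=h/(1-h)$ and $\sigma=\sqrt{1-\oa_t}$. Note that $h\le\delta\le h+2h^2\le2h$. With $Z\sim\N(0,I_d)$ independent of $X_0$, define
\[
U\coloneqq\frac{\sqrt{\oa_t}}{\sigma}X_0,\qquad X\coloneqq U+Z,\qquad X'\coloneqq U+\sqrt{1-h}\,Z,\qquad
\phi(x)\coloneqq\frac{\sqrt{\alpha_t}}{\sigma}\Phi_t(\sigma x).
\]
Given $X_0$, the vectors $X$ and $X'$ have the laws of $X_t/\sigma$ and $\sqrt{\alpha_t}X_{t-1}/\sigma$, respectively. Hence
\begin{equation}\label{eq:rescale}
\TV\big(\Phi_t(X_t),X_{t-1}\big)=\TV\big(\phi(X),X'\big).
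\end{equation}
Let $m(x)\coloneqq\E[Z\mid X=x]$ and $\Sigma(x)\coloneqq\Cov(Z\mid X=x)=\Cov(U\mid X=x)$. Differentiating the density $p_X(x)=\E\gamma_1(x-U)$ twice gives Tweedie's formulas $\nabla\log p_X=-m$ and $J_m=I_d-\Sigma$. Since $\nabla\log p_X(x)=\sigma s_t^\star(\sigma x)$, we can write
\[
\phi=\phi^\star+v,\qquad\phi^\star(x)\coloneqq x-\frac h2m(x),\qquad v(x)\coloneqq\frac{h\sigma}{2}(s_t-s_t^\star)(\sigma x).
\]
The two parts satisfy
\begin{gather}
J_{\phi^\star}=\Big(1-\frac h2\Big)I_d+\frac h2\Sigma\succeq\Big(1-\frac h2\Big)\Big(I_d+\frac h2\Sigma\Big)\succeq\frac34I_d,\label{eq:jacobian}\\
\nu\coloneqq\big(\E\|v(X)\|_2^2\big)^{1/2}\le\frac h2\varepsilon_{\score,t},\qquad\E\|J_v(X)\|\le\frac h2\varepsilon_{\Jacobi,t}.\label{eq:v}
\end{gather}
In random expressions below, $m$, $\Sigma$, $v$ and the Jacobians are evaluated at $X$ unless an argument is shown.

\paragraph{Properties about the conditional covariance matrices.}
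For $1\le k\le T$, put
\[
M_k\coloneqq\frac{\oa_k}{1-\oa_k}\mmse(X_0\mid X_k)=\mmse(\overline{W}_k\mid X_k)\in[0,d].
\]
Rescaling gives $\E\Tr(\Sigma)=M_t$ and $\mmse(U\mid X')=(1-h)M_{t-1}$. The next lemma, proved in Appendix~\ref{app:mmse}, places a log-determinant between these two numbers.

\begin{lemma}\label{lem:mmse}
One has $(1-h)M_{t-1}\le\frac2h\,\E\log\det\big(I_d+\frac h2\Sigma\big)\le M_t$.
\end{lemma}

\subsection{Main steps for the proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: reducing to a single step.}
Applying the same map to two random vectors cannot increase their total-variation distance. By the triangle inequality, $\TV(Y_{t-1},X_{t-1})\le\TV(Y_t,X_t)+\TV(\Phi_t(X_t),X_{t-1})$. Therefore
\begin{equation}\label{eq:telescope}
\TV(q_1,p_1)\le\TV(q_T,p_T)+\sum_{t=2}^T\TV\big(\Phi_t(X_t),X_{t-1}\big).
\end{equation}
In Steps 2--4 we fix $t$ and bound $\TV(\phi(X),X')$, which by \eqref{eq:rescale} is the $t$-th summand.

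\paragraph{Step 2: changing variables given the data point.}
The following lemma is proved in Appendix~\ref{app:lusin}.

\begin{lemma}\label{lem:lusin}
There is a Borel set $\mathcal G\subseteq\R^d\times\R^d$ with $\Prob\big((U,Z)\notin\mathcal G\big)\le36\sqrt d\,\E\|J_v(X)\|$ such that, whenever $(u,z)$ and $(u,z')$ belong to $\mathcal G$,
\[
\|J_v(u+z)\|\le\frac14\qquad\text{and}\qquad\|v(u+z)-v(u+z')\|_2\le\frac12\|z-z'\|_2.
\]
\end{lemma}

Integrating \eqref{eq:jacobian} along a segment gives $\|\phi^\star(x)-\phi^\star(x')\|_2\ge\frac34\|x-x'\|_2$. So, for every $u$, the map $z\mapsto\phi(u+z)$ is injective on $\mathcal G_u\coloneqq\{z:(u,z)\in\mathcal G\}$. Define the event $\mathcal E\coloneqq\{(U,Z)\in\mathcal G\}$ and the density ratio
\[
\rho\coloneqq\frac{\gamma_{1-h}(\phi(X)-U)}{\gamma_1(Z)}\,|\det J_\phi(X)|.
\]
For every Borel set $A\subseteq\R^d$, fact (F2) gives
\begin{align*}
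\E\big[\ind_A(\phi(X))\,\rho\,\ind_{\mathcal E}\mid U=u\big]
&=\int_{\mathcal G_u}\ind_A(\phi(u+z))\,\gamma_{1-h}(\phi(u+z)-u)\,|\det J_\phi(u+z)|\diff z\\
&\le\int_A\gamma_{1-h}(y-u)\diff y=\Prob(X'\in A\mid U=u).
\end{align*}
Averaging over $U$, we obtain
\begin{equation}\label{eq:cov}
\Prob(\phi(X)\in A)-\Prob(X'\in A)\le\E\big[\ind_A(\phi(X))\,(1-\rho\,\ind_{\mathcal E})\big].
\end{equation}

\paragraph{Step 3: bounding the density ratio.}
Since $\phi(X)-U=Z+v-\frac h2m$, expanding the square in the Gaussian density yields
\begin{equation}\label{eq:logrho}
-\log\rho=\frac\delta2Z^\top(Z-m)+\frac{2v^\top Z+\|v-\frac h2m\|_2^2}{2(1-h)}-\log\frac{|\det J_\phi|}{(1-h)^{d/2}}.
\end{equation}
To bound the determinant, write $J_\phi=J_{\phi^\star}(I_d+J_{\phi^\star}^{-1}J_v)$. On $\mathcal E$ we have $\|J_{\phi^\star}^{-1}J_v\|\le\frac43\|J_v\|\le\frac13$. Each singular value of the second factor is then at least $1-\frac43\|J_v\|\ge e^{-2\|J_v\|}$. For the first factor we use \eqref{eq:jacobian} and $1-\frac h2\ge\sqrt{1-h}$. Thus
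\begin{equation}\label{eq:det}
\log\frac{|\det J_\phi|}{(1-h)^{d/2}}\ge\log\det\Big(I_d+\frac h2\Sigma\Big)-2d\|J_v\|\qquad\text{on }\mathcal E.
\end{equation}

Let $S\coloneqq\E[\|Z\|_2^2\mid X]=\|m\|_2^2+\Tr(\Sigma)$, and define a main term and a nonnegative remainder by
\begin{align*}
K&\coloneqq\frac\delta2Z^\top(Z-m)-\log\det\Big(I_d+\frac h2\Sigma\Big),\\
R&\coloneqq2\|v\|_2\|Z\|_2+2\|v\|_2^2+\frac{h^2}2\|m\|_2^2+2d\|J_v\|+2\cdot\ind_{\mathcal E^{\mathrm c}}+\frac{h^2}8(S-d)^2.
\end{align*}
We claim that, everywhere,
\begin{equation}\label{eq:pointwise}
1-\rho\,\ind_{\mathcal E}\le K+R.
\end{equation}
On $\mathcal E$, this follows from $1-\rho\le-\log\rho$, \eqref{eq:logrho}, \eqref{eq:det} and $2(1-h)\ge1$, using only the first four terms of $R$. On $\mathcal E^{\mathrm c}$, the left side equals $1$ and the last two terms of $R$ suffice. Indeed, $Z^\top(Z-m)\ge-\frac14\|m\|_2^2$ and $dh\le1$, so
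\[
-K\le\frac\delta8\|m\|_2^2+\frac h2\Tr(\Sigma)\le\frac h2S\le\frac12+\frac h2(S-d)\le1+\frac{h^2}8(S-d)^2.
\]

\paragraph{Step 4: controlling the one-step error.}
The variable $K$ can have either sign, but its conditional mean is nonnegative:
\[
\E[K\mid X]=\frac\delta2\Tr(\Sigma)-\log\det\Big(I_d+\frac h2\Sigma\Big)\ge\frac{\delta-h}2\Tr(\Sigma)\ge0.
\]
Insert \eqref{eq:pointwise} into \eqref{eq:cov}. The indicator $\ind_A(\phi(X))$ is a function of $X$, so we may first replace $K$ by $\E[K\mid X]$ and then drop the indicator. Taking the supremum over $A$ gives
\[
\TV(\phi(X),X')\le\E K+\E R.
\]
By Lemma~\ref{lem:mmse}, together with $\delta\le h+2h^2$ and $M_t\le d$,
\[
\E K\le\frac h2\Delta_t+dh^2,\qquad\text{where }\Delta_t\coloneqq M_t-(1-h_t)M_{t-1}\ge0.
\]
Jensen's inequality gives $\E\|m\|_2^2\le d$ and $\E(S-d)^2\le\mathsf{Var}(\|Z\|_2^2)=2d$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:lusin},
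\[
\E R\le2\sqrt d\,\nu+2\nu^2+dh^2+74d\,\E\|J_v\|.
\]
If $\nu\le1$, then $2\nu^2\le2\sqrt d\,\nu$, and \eqref{eq:rescale} and \eqref{eq:v} lead to
\begin{equation}\label{eq:onestep}
\TV\big(\Phi_t(X_t),X_{t-1}\big)\le h_t\Big(\frac12\Delta_t+2dh_t+2\sqrt d\,\varepsilon_{\score,t}+37d\,\varepsilon_{\Jacobi,t}\Big).
\end{equation}
If $\nu>1$, the right side exceeds $1$ by \eqref{eq:v}, so \eqref{eq:onestep} holds in that case too.

\paragraph{Step 5: summing over the steps.}
Since $0\le M_t\le d$ and $h_t\le4\eta$,
\[
\sum_{t=2}^T\Delta_t=M_T-M_1+\sum_{t=2}^Th_tM_{t-1}\le d+4d\eta T.
\]
Assumptions~\ref{as:score} and~\ref{as:jacobi} give $\sum_t\varepsilon_{\score,t}\le T\varepsilon_{\score}$ and $\sum_t\varepsilon_{\Jacobi,t}\le T\varepsilon_{\Jacobi}$. The bracket in \eqref{eq:onestep} is nonnegative, so the factor $h_t$ in front of it may be replaced by $4\eta$. Now \eqref{eq:telescope} and Lemma~\ref{lem:schedule} yield
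\[
\TV(q_1,p_1)\le\frac{2\sqrt d}{T}+2d\eta+40d\eta^2T+8\sqrt d\,\eta T\varepsilon_{\score}+148d\,\eta T\varepsilon_{\Jacobi}.
\]
As $\eta T=c_1\log T$, $c_1\ge3$ and $\log T\ge1$, this proves \eqref{eq:main}. \qed

\section{Discussion}

The proof rests on the one-step inequality \eqref{eq:onestep}, which needs only $h_t\le1/(2d)$. It therefore applies to any schedule for which $\max_{t\ge2}h_t$ and $\TV(q_T,p_T)$ are small. The Jacobian error plays two roles in it. It changes volumes, at a cost of order $d\,\E\|J_v\|$, and it creates folds, at a cost of order $\sqrt d\,\E\|J_v\|$. Allowing non-injective updates thus affects only the constant. It would be interesting to know whether conditioning on the data point gives equally short proofs of adaptation to intrinsic dimension, or of the rates for higher-order samplers.

\appendix

\section{Proof of the preliminary facts}

\subsection{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

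Let $b_t\coloneqq\min\{\beta_1(1+\eta)^t,1\}$ and $r_t\coloneqq\sum_{k\le t}\beta_k$. We have $b_1\le2\beta_1$, and $b_k-b_{k-1}\le\eta b_{k-1}\le\beta_k$ for $k\ge2$. Summing gives $b_t\le2r_t$, and so
\[
b_t\le2\min\{r_t,1\}\le4(1-e^{-r_t})\le4(1-\oa_t).
\]
Hence $h_t=\eta b_t/(1-\oa_t)\le4\eta$ for $t\ge2$. Also $4\eta\le1/(2d)$ by \eqref{eq:wlog}.

Next, $\beta_t=\eta$ for all $t\ge t_0\coloneqq c_0\log T/\log(1+\eta)$, where $t_0>1$. By \eqref{eq:wlog}, we have $\eta t_0\le c_0(1+\eta)\log T\le c_0\log T+\frac1{16}$. It follows from \eqref{eq:constants} that
\[
\oa_T\le e^{-\eta(T-t_0)}\le2T^{c_0-c_1}\le2T^{-2c_R-2}\le\tfrac12.
\]
The vector $Y_T$ has the law of $\sqrt{\oa_T}\,W+\sqrt{1-\oa_T}\,\overline{W}_T$, where $W\sim\N(0,I_d)$ is independent of everything else. Applying (F1) conditionally on $(X_0,W)$, we get
\[
\TV(q_T,p_T)\le\sqrt{\frac{\oa_T}{2\pi(1-\oa_T)}}\;\E\|X_0-W\|_2\le T^{-c_R-1}\big(T^{c_R}+\sqrt d\big)\le\frac{2\sqrt d}{T}.
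\]

\subsection{Proof of Lemma~\ref{lem:mmse}}\label{app:mmse}

Let $V\coloneqq U+\delta^{-1/2}W$, where $W\sim\N(0,I_d)$ is independent of $(U,Z)$. Observing $(X,V)$ is the same as observing
\[
(1-h)X+hV=U+\big[(1-h)Z+\sqrt{h(1-h)}\,W\big]\qquad\text{and}\qquad X-V=Z-\delta^{-1/2}W.
\]
The vector in brackets is $\N(0,(1-h)I_d)$. It is uncorrelated with $X-V$, and the two are jointly Gaussian and independent of $U$. So $X-V$ can be discarded, and
\[
\mmse(U\mid X,V)=\mmse(U\mid X')=(1-h)M_{t-1}.
\]
Put $\mu\coloneqq\E[U\mid X]$ and $B\coloneqq(I_d+\delta\Sigma)^{-1}$. The estimator $\mu+\delta B\Sigma(V-\mu)$ of $U$ has error $B(U-\mu-\sqrt\delta\,\Sigma W)$. Given $X$, the mean square of this error is $\Tr\big(B(\Sigma+\delta\Sigma^2)B\big)=\Tr(B\Sigma)$. No estimator does better than the conditional mean, so $(1-h)M_{t-1}\le\E\Tr(B\Sigma)$. Finally, each eigenvalue $\lambda\ge0$ of $\Sigma$ satisfies
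\[
\frac{\lambda}{1+\delta\lambda}\le\frac{\lambda}{1+h\lambda/2}\le\frac2h\log\Big(1+\frac{h\lambda}2\Big)\le\lambda.
\]
Summing over the eigenvalues and taking expectations proves both inequalities.

\section{Proof of Lemma~\ref{lem:lusin}}\label{app:lusin}

Let $W\sim\N(0,I_d)$ be independent of $(U,Z)$, and define
\begin{align*}
\mathcal D(u,z)&\coloneqq\Big\{w:\ \|v(u+z\cos\theta+w\sin\theta)-v(u+z)\|_2\le\frac\theta4\ \text{ for all }\theta\in\Big[0,\frac\pi2\Big]\Big\},\\
\mathcal G&\coloneqq\Big\{(u,z):\ \Prob\big(W\in\mathcal D(u,z)\big)\ge\frac34\ \text{ and }\ \|J_v(u+z)\|\le\frac14\Big\}.
\end{align*}
In words, $(u,z)$ is good if $v$ varies slowly along most Gaussian arcs leaving $u+z$. The set of triples $(u,z,w)$ with $w\in\mathcal D(u,z)$ is closed, so $\mathcal G$ is Borel.

\paragraph{Step 1: arcs from two good points meet.}
Let $(u,z),(u,z')\in\mathcal G$ with $r\coloneqq\|z-z'\|_2>0$. Put $e\coloneqq(z-z')/r$ and $\theta\coloneqq\arctan r$. By (F1),
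\[
\Prob\big(W+e\in\mathcal D(u,z')\big)\ge\frac34-\frac1{\sqrt{2\pi}}>\frac14.
\]
Hence some $w\in\mathcal D(u,z)$ also satisfies $w+e\in\mathcal D(u,z')$. Since $e\sin\theta=(z-z')\cos\theta$, we have
\[
u+z\cos\theta+w\sin\theta=u+z'\cos\theta+(w+e)\sin\theta.
\]
The value of $v$ at this point is within $\theta/4$ of both $v(u+z)$ and $v(u+z')$. These two vectors therefore differ by at most $\theta/2\le r/2$.

\paragraph{Step 2: most points are good.}
Let $Z_\tau\coloneqq Z\cos\tau+W\sin\tau$, and let $\dot Z_\tau$ be its derivative in $\tau$. The pair $(Z_\tau,\dot Z_\tau)$ is a rotation of $(Z,W)$, so it has the same law and is independent of $U$. Moreover, $Z_{\tau+\theta}=Z_\tau\cos\theta+\dot Z_\tau\sin\theta$. Thus
\[
F(\tau)\coloneqq\Big\|\frac{\mathrm d}{\mathrm d\tau}v(U+Z_\tau)\Big\|_2=\|J_v(U+Z_\tau)\dot Z_\tau\|_2
\]
is a stationary process with continuous paths, and $\E F(0)\le\sqrt d\,\E\|J_v(X)\|$.

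Let $\mathcal B_\tau$ be the event that $\int_\tau^{\tau+\theta}F>\theta/4$ for some $\theta\in(0,\pi/2]$. Fact (F3), applied to each path of $F\ind_{[0,\pi]}$, gives
\[
\int_0^{\pi/2}\ind_{\mathcal B_\tau}\diff\tau\le4\int_0^\pi F(\tau)\diff\tau.
\]
Taking expectations and using stationarity, we get $\Prob(\mathcal B_0)\le8\,\E F(0)$. Outside $\mathcal B_0$, the fundamental theorem of calculus shows that $W\in\mathcal D(U,Z)$. Markov's inequality, applied to $\Prob(W\notin\mathcal D(U,Z)\mid U,Z)$ and to $\|J_v(X)\|$, now gives
\[
\Prob\big((U,Z)\notin\mathcal G\big)\le4\,\Prob(\mathcal B_0)+4\,\E\|J_v(X)\|\le36\sqrt d\,\E\|J_v(X)\|.
\]

\begin{thebibliography}{99}

\bibitem[Aghapour and Bayraktar(2026)]{aghapour2026why}
Aghapour, A. and Bayraktar, E. (2026).
Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV.
{\em arXiv:2605.07969}.

\bibitem[Ambrosio et~al.(2018)]{ambrosio2018lusin}
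Ambrosio, L., Bru\`e, E., and Trevisan, D. (2018).
Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces.
{\em Advances in Mathematics}, 339:426--452.

\bibitem[Benton et~al.(2024)]{benton2023linear}
Benton, J., De~Bortoli, V., Doucet, A., and Deligiannidis, G. (2024).
Nearly $d$-linear convergence bounds for diffusion models via stochastic localization.
In {\em International Conference on Learning Representations}.

\bibitem[Cai and Li(2025)]{cai2025minimax}
Cai, C. and Li, G. (2025).
Minimax optimality of the probability flow ODE for diffusion models.
{\em arXiv:2503.09583}.

\bibitem[Calder\'on(1968)]{calderon1968ergodic}
Calder\'on, A.~P. (1968).
Ergodic theory and translation-invariant operators.
{\em Proceedings of the National Academy of Sciences}, 59:349--353.

\bibitem[El~Alaoui and Montanari(2022)]{el2022information}
El~Alaoui, A. and Montanari, A. (2022).
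An information-theoretic view of stochastic localization.
{\em IEEE Transactions on Information Theory}, 68(11):7423--7426.

\bibitem[Eldan(2020)]{eldan2020taming}
Eldan, R. (2020).
Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation.
{\em Probability Theory and Related Fields}, 176:737--755.

\bibitem[Evans and Gariepy(2015)]{evans2015measure}
Evans, L.~C. and Gariepy, R.~F. (2015).
{\em Measure Theory and Fine Properties of Functions}. Revised edition, CRC Press.

\bibitem[Ho et~al.(2020)]{ho2020denoising}
Ho, J., Jain, A., and Abbeel, P. (2020).
Denoising diffusion probabilistic models.
In {\em Advances in Neural Information Processing Systems}.

\bibitem[Li et~al.(2024)]{li2024sharp}
Li, G., Wei, Y., Chi, Y., and Chen, Y. (2024).
A sharp convergence theory for the probability flow ODEs of diffusion models.
{\em arXiv:2408.02320}.

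\bibitem[Li and Yan(2024)]{li2024d}
Li, G. and Yan, Y. (2024).
$O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions.
{\em arXiv:2409.18959}.

\bibitem[Liang et~al.(2025)]{liang2025low}
Liang, J., Huang, Z., and Chen, Y. (2025).
Low-dimensional adaptation of diffusion models: Convergence in total variation.
{\em arXiv:2501.12982}.

\bibitem[Liu(1977)]{liu1977luzin}
Liu, F.-C. (1977).
A Luzin type property of Sobolev functions.
{\em Indiana University Mathematics Journal}, 26:645--651.

\bibitem[Pisier(1986)]{pisier1986probabilistic}
Pisier, G. (1986).
Probabilistic methods in the geometry of Banach spaces.
In {\em Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer.

\bibitem[Riesz(1932)]{riesz1932}
Riesz, F. (1932).
Sur un th\'eor\`eme de maximum de MM.~Hardy et Littlewood.
{\em Journal of the London Mathematical Society}, 7:10--13.

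\bibitem[Shaposhnikov(2019)]{shaposhnikov2019note}
Shaposhnikov, A. (2019).
A note on Lusin-type approximation of Sobolev functions on Gaussian spaces.
{\em arXiv:1908.10183}.

\bibitem[Sohl-Dickstein et~al.(2015)]{sohl2015deep}
Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. (2015).
Deep unsupervised learning using nonequilibrium thermodynamics.
In {\em International Conference on Machine Learning}.

\bibitem[Song et~al.(2021a)]{song2020denoising}
Song, J., Meng, C., and Ermon, S. (2021a).
Denoising diffusion implicit models.
In {\em International Conference on Learning Representations}.

\bibitem[Song et~al.(2021b)]{song2020score}
Song, Y., Sohl-Dickstein, J., Kingma, D.~P., Kumar, A., Ermon, S., and Poole, B. (2021b).
Score-based generative modeling through stochastic differential equations.
In {\em International Conference on Learning Representations}.

\bibitem[Tang and Yan(2025)]{tang2025adaptivity}
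Tang, J. and Yan, Y. (2025).
Adaptivity and convergence of probability flow ODEs in diffusion generative models.
{\em arXiv:2501.18863}.

\bibitem[Zhou et~al.(2026)]{zhou2026flow}
Zhou, Y., Zheng, L., Chen, Y., and Li, G. (2026).
Flow matching from non-Gaussian sources: A theory of efficient sampling.
{\em arXiv:2611.26407}.

\end{thebibliography}

\end{document}
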